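# The Cost of Vanishing Friction in Robotic Contact Juggling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard a hand must press to roll a smooth object between two given states in a given time when the friction coefficient $\mu$ is small. We assume that the hand has six degrees of freedom and no motion limits, that it can touch any point of the object in single-point contact, and that the rolling kinematics are controllable. Then every task is feasible for every $\mu>0$. Either the task is also feasible at $\mu=0$, or its least normal impulse is asymptotic to $C\log(1/\mu)$ or to $C/\mu$. We decide which case holds for every object and task, and we determine $C$. A ball centered at its center of mass is the only object that needs friction for some stationary-to-stationary task. The logarithmic law occurs only for bodies of Hess type, whose axial momentum can be reversed at asymptotically least cost only by a tennis-racket flip. Finally, when spin at the contact is allowed, a nearly level frictionless plane can roll any analytic, positively curved object, other than a balanced ball, between any two equilibria.

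## I. Introduction

In robotic contact juggling, a motion-controlled hand steers a smooth object that rolls on it at one point. Woodruff and Lynch [1] derived the dynamics for general shapes and planned motions by numerical optimization. They note that the hand loses authority as friction tends to zero, and that their planner is not guaranteed to find a solution. This paper determines the best that any planner can do in that limit.

### A. Background

As in [1], *rolling* forbids slip but permits spin about the contact normal, while *pure rolling* forbids both. Rolling does not in itself require friction. The hand may move its surface so that no slip arises even though the contact force is purely normal. We call such a motion *frictionless*.

When friction is required, the hand can offset a small coefficient by pressing harder. We measure this effort by the *normal impulse*, the time integral of the normal force.

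### B. Paper Outline

Sections II and III review earlier work and fix the model. Section IV classifies objects and states the main theorem. Section V proves the lower bounds, and Section VI constructs motions that match them. Section VII treats a flat hand that stays beneath the object. Two technical lemmas are proved in the appendices.

### C. Statement of Contributions

*1) Lower bounds:* We bound the impulse from below for every hand, whatever its actuation. If the hand stays beneath the object, these become bounds on duration that no actuator can overcome.

*2) Matching motions:* For a hand without motion limits, under assumptions (A1) and (A2) below, the impulse bounds have the exact leading constants. Every task they do not obstruct is feasible without friction (Theorem 1).

*3) Structure of the optimum:* Every asymptotically optimal reversal of the axial momentum of a Hess body turns the body over at half time (Theorem 2).

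*4) A nearly level hand:* For analytic, positively curved objects other than balanced balls, with spin allowed and duration free, frictionless transfers between equilibria on a plane need only forces arbitrarily close to the weight (Theorem 3).

## II. Related Work

### A. Rolling

Controllability of kinematic rolling is treated by Marigo and Bicchi [2] and by Agrachev and Sachkov [3, Ch. 24]. Choudhury and Lynch [4] study the control of dynamic rolling for a ball in a dish. The general dynamic model used here is that of [1].

### B. Manipulation Without Friction

The closest result is due to Lynch and Mason [5], who show that almost every planar object can be controlled through one point contact. The exception is a frictionless disk centered at its center of mass. The special role of surfaces of revolution is familiar from frictionless grasping [6], and Lemma 1 uses an argument from that subject. Tilting a tray so that it needs no tangential force is a known device in object transport (see, e.g., [7]).

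### C. Rigid Body Dynamics

Crouch [8] characterizes attitude controllability with two torques. The algebraic exception in Section IV-A is the one that appears in that theory. Its invariant relation goes back to Hess [9], and analogues are known for bodies on a smooth plane (see [10]). The tennis-racket flip is analyzed in [11]. Appendix B uses decoupled motions in the manner of Bullo and Lynch [12], and Appendix A adapts the classical chattering argument.

### D. Relationship to Previous Work

The controllability results above decide whether a transfer is possible. We determine its cost as it becomes impossible. We do so for general three-dimensional shapes, with unbroken rolling contact, a prescribed duration, and prescribed end states of both object and hand. To our knowledge, neither these asymptotic laws nor the resulting classification of frictionless juggling tasks has appeared before.

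## III. Notation

The object has mass $m$ and positive definite inertia matrix $J$. Its boundary $S$ is a compact connected $C^\infty$ surface, described in a body frame at the center of mass. The inward unit normal at $p\in S$ is $n=n(p)$.

The object state is $z=(x,v,R,L)\in Z$. Here $x$ and $v$ are the spatial position and velocity, $R\in SO(3)$ is the attitude, and $L$ is the body angular momentum. Write $\omega=J^{-1}L$, let $[\omega]$ be its skew matrix, and let $e_z$ point upward. A body wrench $(f,\tau)$ gives

$$\dot x=v,\qquad m\dot v=Rf-mg\,e_z,\qquad \dot R=R[\omega],\qquad \dot L=L\times\omega+\tau. \tag{1}$$

A contact at $p$ can transmit

$$\begin{gathered} f=Nn+f_t,\qquad \tau=p\times f+\tau_n n,\\ N\ge0,\quad f_t\perp n,\quad |f_t|\le\mu N,\quad |\tau_n|\le\lambda\mu N. \end{gathered}\tag{2}$$

The length $\lambda\ge0$ is fixed, and $\lambda=0$ when spin is allowed. These are the wrench limits of [1], with $\mu_s=\mu$ and $\mu_{\rm spin}=\lambda\mu$.

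The hand has a smooth connected working surface. A contact configuration $q$ consists of a point on each surface and a spin angle. We assume:

- **(A1)** Every $q$ is a single-point contact without penetration, with positive definite relative curvature.
- **(A2)** Any two contact configurations are joined by a piecewise smooth kinematic rolling path of the chosen type.

Assumption (A1) holds for a positively curved object on a convex hand, and for any object on a small enough spherical fingertip. With spin allowed, (A2) follows from Chow's theorem, because the brackets of spin with the two rolling directions supply the two sliding directions. For pure rolling, (A2) holds, for example, when the Gaussian curvatures of the two surfaces never agree [3, Ch. 24].

The full state is $s=(z,q,\omega_{\rm rel})$, where $\omega_{\rm rel}$ is the relative angular velocity. It is equivalent to the state in [1], since the object pose and $q$ determine the hand pose.

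An *admissible motion* consists of a rolling path $q(t)$, an integrable wrench satisfying (2) at the current contact point, and the resulting solution of (1). When these are smooth, so is the hand pose. Its acceleration is the input that generates the motion in the equations of [1].

## IV. The Least-Impulse Problem

A *task* is the following problem.

**Given:** states $s_{\rm s}$ and $s_{\rm g}$ (start and goal) and a duration $T>0$,

**find:** an admissible motion from $s_{\rm s}$ to $s_{\rm g}$ with small impulse $P=\int_0^T N\,dt$.

Let $P_\mu$ be the infimum of $P$, with $P_\mu=\infty$ if there is no such motion. Clearly $P_\mu\le P_0$.

### A. Four Classes of Objects

Let $W=\operatorname{span}\{p\times n(p):p\in S\}$ be the space of frictionless torques. Since $a\cdot(p\times n)=(a\times p)\cdot n$, a unit vector $a$ is orthogonal to $W$ exactly when $S$ is invariant under rotations about $\mathbb Ra$. Two such axes force $S$ to be a sphere about the origin. Hence $\dim W\in\{0,2,3\}$.

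Suppose $\dim W=2$, with axis $a$, and let $h=a\cdot L$ be the *axial momentum*. Choose a right-handed orthonormal basis $e_1,e_2,e_3=a$ in which the quadratic form $J^{-1}$ restricts to $\operatorname{diag}(c_1,c_2)$ on $W$. With $k=(J^{-1}a)\times a$, equation (1) gives

$$\dot h=(c_2-c_1)L_1L_2+(k\cdot L)\,h+\tau_3. \tag{3}$$

Every object belongs to exactly one of the following classes.

| Class | Definition |
|---|---|
| Ordinary body | $\dim W=3$, or $\dim W=2$ and $c_1\ne c_2$ |
| Hess body | $\dim W=2$, $c_1=c_2$, $k\ne0$ |
| Lagrange body | $\dim W=2$, $c_1=c_2$, $k=0$ |
| Balanced ball | $W=0$, with any $J$ |

We use the constants

$$\ell=\max_S|p\times n|,\qquad D=\lambda+\max_S|p|,$$

and, when $\dim W=2$,

$$\kappa=|k|,\qquad \rho=\max_S\big(|a\times p|+\lambda|a\cdot n|\big).$$

For a Hess or Lagrange body we rotate the basis so that $k=-\kappa e_2$. Then, for some $c>0$ and real $d$,

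$$J^{-1}=\begin{pmatrix}c&0&\kappa\\0&c&0\\ \kappa&0&c+d\end{pmatrix},\qquad
\begin{aligned}\dot L_1&=\kappa L_1L_2+dL_2h+\tau_1,\\ \dot L_2&=\kappa h^2-\kappa L_1^2-dL_1h+\tau_2,\\ \dot h&=-\kappa L_2h+\tau_3.\end{aligned}\tag{4}$$

For a Hess body, $e_2$ is the intermediate principal axis.

### B. Main Result

**Theorem 1.** *Assume (A1) and (A2), and fix a task. Then $P_\mu<\infty$ for every $\mu>0$, and the following hold as $\mu\to0$.*

*(a) For an ordinary body, $P_0<\infty$.*

*(b) For a Hess body, let $\nu=|\operatorname{sgn}h_{\rm g}-\operatorname{sgn}h_{\rm s}|\in\{0,1,2\}$. If $\nu=0$, then $P_0<\infty$. Otherwise*

$$P_\mu=(1+o(1))\,\frac{2\nu}{\kappa\ell T}\,\log\frac1\mu .$$

*(c) For a Lagrange body, $P_0<\infty$ if $h_{\rm s}=h_{\rm g}$. Otherwise*

$$P_\mu=\frac{|h_{\rm g}-h_{\rm s}|}{\rho\,\mu}+O(1).$$

*(d) For a balanced ball of radius $r$, let $\Gamma$ be the infimum of $\int_0^T|\tau|\,dt$ over unconstrained torques taking $(R_{\rm s},L_{\rm s})$ to $(R_{\rm g},L_{\rm g})$. If $\Gamma=0$, then $P_0<\infty$. Otherwise*

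$$P_\mu=\frac{\Gamma}{\sqrt{r^2+\lambda^2}\;\mu}+O(1).$$

*All of these statements remain true if only smooth motions with $N>0$ throughout are allowed.*

A stationary-to-stationary task has $L_{\rm s}=L_{\rm g}=0$. Such a task therefore needs friction exactly when the object is a balanced ball and its attitude must change.

## V. Lower Bounds

This section uses only (1) and (2). Its bounds therefore also hold for underactuated hands, and for motions that include sliding or free flight.

### A. Balanced Balls and Lagrange Bodies

On a balanced ball, $\tau=p\times f_t+\tau_n n$, and the two terms are orthogonal. Thus $|\tau|\le\mu\sqrt{r^2+\lambda^2}\,N$, and

$$\mu\sqrt{r^2+\lambda^2}\,P\ge\Gamma. \tag{5}$$

When $\dim W=2$ we have $\tau_3=(a\times p)\cdot f_t+\tau_n\,a\cdot n$. Hence

$$|\tau_3|\le\mu\rho N,\qquad |\tau|\le(\ell+\mu D)N. \tag{6}$$

A Lagrange body has $\dot h=\tau_3$, so

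$$\mu\rho P\ge|h_{\rm g}-h_{\rm s}|. \tag{7}$$

### B. Hess Bodies

Let $\nu\ge1$, so that $h(t_*)=0$ for some $t_*\in[0,T]$. Variation of constants in (4) gives

$$h_{\rm s}=-\int_0^{t_*}\tau_3(t)\,e^{\kappa\int_0^tL_2}\,dt,\qquad h_{\rm g}=\int_{t_*}^T\tau_3(t)\,e^{-\kappa\int_t^TL_2}\,dt. \tag{8}$$

The magnitude $|L|$ changes at a rate of at most $|\tau|$. It must rise to its maximum $L_{\max}$ and come down again, so

$$2L_{\max}\le|L_{\rm s}|+|L_{\rm g}|+(\ell+\mu D)P. \tag{9}$$

Exactly $\nu$ of the numbers $|h_{\rm s}|,|h_{\rm g}|$ are nonzero. Let $\bar h$ be the geometric mean of those that are. Bounding the corresponding integrals in (8) by (6) and multiplying gives

$$\bar h^{\nu}\le(\mu\rho P)^\nu e^{\kappa TL_{\max}}.$$

Every admissible motion therefore satisfies

$$\frac{\kappa T}{2}\Big(|L_{\rm s}|+|L_{\rm g}|+(\ell+\mu D)P\Big)\ \ge\ \nu\log\frac{\bar h}{\mu\rho P}. \tag{10}$$

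Either $P\ge\log^2(1/\mu)$, or the right side is at least $(\nu-o(1))\log(1/\mu)$. In both cases the lower bound of Theorem 1(b) follows.

### C. Duration When the Hand Stays Beneath the Object

Suppose $Rn$ stays within an angle $\vartheta<\pi/2$ of $e_z$, with $\gamma=\cos\vartheta-\mu\sin\vartheta>0$. Suppose also that $v_{\rm s}$ and $v_{\rm g}$ have equal vertical components. The vertical contact force is at least $\gamma N$, so $\gamma P\le mgT$.

Substituting in (7) and (10), with the end states and $\vartheta$ fixed, gives respectively

$$T\ge\frac{\gamma\,|h_{\rm g}-h_{\rm s}|}{\mu\rho\,mg},\qquad T^2\ge(1-o(1))\frac{2\nu\gamma}{\kappa\ell\,mg}\log\frac1\mu .$$

No limit on the hand's acceleration has been assumed.

## VI. Matching Motion Plans

### A. Mixed Plans

A *unit wrench* is a wrench satisfying (2) with $N=1$ at some point of $S$. A *mixed plan* applies $\sum_i u_i(t)w_i$ in (1), where the $w_i$ are finitely many fixed unit wrenches and the intensities $u_i\ge0$ are integrable. Its *cost* is $\sum_i\int u_i\,dt$. A mixed plan thus acts as if several contacts were available at once.

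**Lemma 1.**

1. *Some frictionless unit wrench has the form $(n_*,0)$.*
2. *The torques of finitely many frictionless unit wrenches positively span $W$.*
3. *If $\mu>0$, finitely many unit wrenches positively span $\mathbb R^6$.*
4. *If $\dim W=2$, then for either sign there are two unit wrenches with mean $(\beta a,\pm\mu\rho a)$, where $\beta$ is independent of $\mu$.*

*Proof.* For part 1, take a point of $S$ farthest from the origin.

A linear functional on wrenches assigns to a force $f$ at $p$ the value $\xi(p)\cdot f$, where $\xi(p)=\xi_0+\xi_1\times p$. The divergence theorem gives $\int_S\xi\cdot n=0$. So a functional that is nonnegative on all frictionless wrenches vanishes on them. If it is also nonnegative on the friction cones for some $\mu>0$, then the tangential part of $\xi$ vanishes on $S$ too, and $\xi=0$. A convex cone that is not the whole space lies in a half-space. The cones in parts 2 and 3 are therefore $W$ and $\mathbb R^6$, and finitely many generators suffice to express a basis and its negative.

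For part 4, take $p$ attaining $\rho$. Saturate both friction limits, with $f_t$ parallel to $a\times p$ (or zero if $p$ is on the axis), so that $\tau_3=\pm\mu\rho$. Average this wrench with its image under the half turn about $a$. ∎

When finitely many vectors positively span a space, the nonnegative coefficients of a vector can be chosen as a Lipschitz, positively homogeneous function of it: split its coordinates into positive and negative parts. We always choose coefficients this way.

The next lemma replaces several contacts by one rolling contact. We write $\mathcal L^1$ for the space of integrable functions.

**Lemma 2.** *Fix $\mu\ge0$ and a task. Let $M\subset Z$ be an embedded submanifold containing $z_{\rm g}$ and the final object state of every admissible motion of duration $T$ from $s_{\rm s}$. Suppose that each $\zeta\in M$ near $z_{\rm g}$ is reached from $z_{\rm s}$ in time $T$ by a mixed plan $u^\zeta$, with a common list of wrenches and with $\zeta\mapsto u^\zeta$ continuous in $\mathcal L^1$.*

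*Then the task is solved by smooth admissible motions with $N>0$ whose impulse is arbitrarily close to the cost of $u^{z_{\rm g}}$. If $\mu>0$, the same conclusion holds for any single mixed plan from $z_{\rm s}$ to $z_{\rm g}$.*

Define the *leaves* of an object as follows. An ordinary body has the single leaf $Z$. A Hess body has the leaves $\{h>0\}$, $\{h=0\}$ and $\{h<0\}$. The leaves of a Lagrange body are the level sets of $h$. By (4), frictionless motions stay in their leaf.

**Lemma 3.** *Suppose the object is not a balanced ball, and $z_{\rm s},z_{\rm g}$ lie in one leaf $M$. For every $T>0$ there is a family of frictionless mixed plans as in Lemma 2. Moreover, with $L_{\rm s}$, $z_{\rm g}$ and $T$ fixed, some frictionless mixed plan from $z_{\rm s}$ to $z_{\rm g}$ costs at most $C(1+|x_{\rm s}|+|v_{\rm s}|)$, uniformly in $R_{\rm s}$.*

These lemmas are proved in Appendices A and B. Together they give every assertion $P_0<\infty$ in Theorem 1(a)–(c).

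For $\mu>0$, Lemma 1(3) turns any smooth object trajectory into a mixed plan. Lemma 2 then shows that every task is feasible. It remains to construct cheap mixed plans.

### B. Balanced Balls

At two antipodal points, apply opposite forces and equal torsional moment vectors, with $N=1$ and both friction limits saturated. The mean wrench is a pure couple of size $\mu\sqrt{r^2+\lambda^2}$. By symmetry, its direction is arbitrary.

Choose finitely many directions whose convex hull contains the ball of radius $1-\varepsilon$. Any torque history is then produced at a cost of at most

$$\frac{\int|\tau|\,dt}{(1-\varepsilon)\,\mu\sqrt{r^2+\lambda^2}}.$$

Frictionless contacts at the six points on the coordinate axes produce any force $f$, without torque, at a cost rate of at most $\sqrt3|f|$. One fixed spatial force history therefore handles translation at bounded cost. Letting $\varepsilon\to0$ and minimizing over torques matches (5) up to $O(1)$.

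If $\Gamma=0$, continuous dependence shows that the torque-free motion ends at $(R_{\rm g},L_{\rm g})$. Lemma 2 then applies with $\mu=0$, with $M=\mathbb R^6\times\{(R_{\rm g},L_{\rm g})\}$, and with cubic paths $x(t)$. This proves (d).

### C. Lagrange Bodies

While $L$ and $\tau$ are parallel to $a$, the spatial axis $Ra$ does not move. Divide $[0,T]$ into seven equal intervals.

On the first, third and fifth, use fixed frictionless plans from Lemma 3. They make $L$ parallel to $a$ and point $Ra$ up, down and up, respectively. On the second, fourth and sixth, apply the pair of Lemma 1(4) at constant intensity, changing $h$ by the fractions $\frac14,\frac12,\frac14$ of $h_{\rm g}-h_{\rm s}$. These three stages cost $|h_{\rm g}-h_{\rm s}|/(\mu\rho)$ in total.

The attitude history does not depend on $\mu$. The forces in the three stages are vertical, in the ratio $1:-2:1$, and act on equally spaced intervals. Their integral and their first moment in time both vanish. Hence the state at time $6T/7$ does not depend on $\mu$. It lies in the leaf of $z_{\rm g}$, so one more fixed frictionless plan finishes the task. This proves (c).

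### D. Hess Bodies

By (4), fast rotation about $+e_2$ contracts $h$, and fast rotation about $-e_2$ amplifies it. We use friction only while $h$ is of order $\mu$. When both senses of rotation are needed, a torque-free flip connects them.

Let $\nu\ge1$ and fix $0<\delta<T/4$. Implied constants may depend on $\delta$ but not on $\mu$. Move the time origin to the middle of the task, and set

$$b=\frac T2-\delta,\qquad \Lambda=\frac{\nu\log(1/\mu)}{\kappa(T-4\delta)},\qquad \chi(t)=\min\Big\{1,\frac{b-|t|}{\delta}\Big\}\quad(|t|\le b).$$

We call the two intervals on which $\chi<1$ the *ramps*. Before time $-b$, a fixed frictionless plan brings $L$ to $h_{\rm s}a$.

*1) Momentum history:* Define

$$(Y_1,Y_2)=\begin{cases}(0,\Lambda)&\text{if }h_{\rm g}=0,\\ (0,-\Lambda)&\text{if }h_{\rm s}=0,\\ \Lambda\,(\operatorname{sech}\kappa\Lambda t,\,-\tanh\kappa\Lambda t)&\text{if }\nu=2.\end{cases}$$

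In each case $\dot Y_1=\kappa Y_1Y_2$ and $\dot Y_2=-\kappa Y_1^2$.

Let $E>0$ solve $\dot E=-\kappa\chi Y_2E$ on $[-b,b]$, normalized by $\max E=1$. If $\nu=1$, then $E$ is monotone and $\min E\le e^{-2\kappa\Lambda(b-\delta)}=\mu$. If $\nu=2$, then $E$ is even and increases on $[0,b]$, with $E(0)\le\operatorname{sech}(\kappa\Lambda(b-\delta))\le2\mu$.

Since $|\dot E|\le\kappa\Lambda E$, for small $\mu$ there is an interval of length $1/(\kappa\Lambda)$ on which $E\le6\mu$. Let $\sigma(t)$ pass linearly from $h_{\rm s}$ to $h_{\rm g}$ on that interval and be constant on either side. Prescribe

$$L=(\chi Y_1,\ \chi Y_2,\ h),\qquad h=\sigma E.$$

Then $L(-b)=h_{\rm s}a$, $L(b)=h_{\rm g}a$, and $h=O(1)$.

*2) Torque:* By (4), this history requires

$$\begin{aligned}\tau_1&=\dot\chi Y_1+\kappa\chi(1-\chi)Y_1Y_2-d\chi Y_2h,\\ \tau_2&=\dot\chi Y_2-\kappa\chi(1-\chi)Y_1^2-\kappa h^2+d\chi Y_1h,\\ \tau_3&=\dot\sigma E.\end{aligned}$$

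We have $\int|\tau_3|\le6\mu|h_{\rm g}-h_{\rm s}|$, so Lemma 1(4) supplies $\tau_3$ at cost $O(1)$.

The terms containing $h$ have bounded $\mathcal L^1$ norm, because

$$\int|\chi Y_2|E=\frac1\kappa\int|\dot E|\le\frac2\kappa,\qquad \int|Y_1|\le\frac\pi\kappa.$$

The remaining terms are supported on the ramps, where $Y=(0,\pm\Lambda)+O(\Lambda\mu)$. Since $\Lambda^2\mu\to0$, the torque in $W$ is a main term $\pm(\Lambda/\delta)e_2$ on each ramp, plus a remainder that Lemma 1(2) supplies at cost $O(1)$.

By rotational symmetry there are points of $S$ with $p\times n=\pm\ell e_2$. On each ramp, a normal force $\Lambda/(\delta\ell)$ at one such point supplies the main term. The two ramps cost $2\Lambda/\ell$ together.

*3) Translation:* We must check that these large forces can be corrected at lower-order cost. Their normal $n$ is perpendicular to $e_2$, so $n'=n\times e_2$ satisfies $e_2\times n'=n$. On a ramp, $\omega=\pm c\Lambda\chi e_2+O(1)$. Therefore

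$$\Lambda Rn=\pm\frac1{c\chi}\frac{d}{dt}(Rn')+O(1/\chi).$$

Where $\chi\ge\Lambda^{-1/2}$, the factor $1/\chi$ is monotone and at most $\sqrt\Lambda$. Integration by parts bounds the integral of $\Lambda Rn$ over any subinterval there by $O(\sqrt\Lambda)$. The rest of the ramp has length $\delta\Lambda^{-1/2}$ and also contributes $O(\sqrt\Lambda)$.

All other forces have bounded impulse. Hence $|x|+|v|=O(\sqrt\Lambda)$ at time $b$, and Lemma 3 reaches $z_{\rm g}$ in the remaining time $\delta$ at cost $O(\sqrt\Lambda)$.

Lemma 2 now gives $P_\mu\le2\Lambda/\ell+O(\sqrt\Lambda)$. Letting $\mu\to0$ and then $\delta\to0$ proves (b) and completes the proof of Theorem 1. ∎

### E. The Flip Is Necessary

**Theorem 2.** *In Theorem 1(b), let $\nu=2$ and $\Lambda_\mu=2\log(1/\mu)/(\kappa T)$. Consider any admissible solutions on $[0,T]$ with $P/P_\mu\to1$ as $\mu\to0$. Then*

$$L(t)/\Lambda_\mu\longrightarrow\operatorname{sgn}(T/2-t)\,e_2\quad\text{in mean square.}$$

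*For each $0<\delta<T/2$, the normal impulse delivered during $[\delta,T-\delta]$ is $o(P)$.*

*Proof.* Since $P\sim2\Lambda_\mu/\ell$, inequality (9) gives $L_{\max}\le(1+o(1))\Lambda_\mu$. By (6) and (8), there are times $t'\le t_*\le t''$ with

$$\int_0^{t'}L_2\,dt\ge(1-o(1))\frac{\Lambda_\mu T}2,\qquad -\int_{t''}^TL_2\,dt\ge(1-o(1))\frac{\Lambda_\mu T}2.$$

These inequalities force $t',t''\to T/2$. Expanding $|L/\Lambda_\mu\mp e_2|^2$ and integrating over the two intervals proves the convergence.

In particular, $|L|$ reaches $(1-o(1))\Lambda_\mu$ in each of $[0,\delta]$ and $[T-\delta,T]$. By (6), each of these intervals uses an impulse of at least $(1-o(1))\Lambda_\mu/\ell$. This leaves $o(P)$. ∎

Between the two end intervals, the spatial momentum $RL$ thus changes by only $o(\Lambda_\mu)$, while the body momentum reverses. The intermediate axis must turn over in space.

### F. Example: Four Balls

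Take a ball of radius $r$, with spin allowed.

*1) Homogeneous ball:* A stationary-to-stationary turn through $\theta\in(0,\pi]$ requires a peak angular speed of at least $\theta/T$. A quick start and stop approach this value. So $\Gamma=\frac45mr^2\theta/T$, and

$$P_\mu=\frac{4mr\theta}{5\mu T}+O(1).$$

Under the conditions of Section V-C, inequality (5) gives $T^2\ge4\gamma r\theta/(5\mu g)$. This limits every planner for the ball-on-plate reorientation problem considered in [1].

*2) Loaded balls:* Displace the center of mass by $\epsilon>0$ along $a$, so that $\ell=\epsilon$ and $\rho=r$. The table gives the cost of reversing an axial momentum $h\ne0$, with $a$ written in principal axes.

| $J/J_0$ | $a$ | Class | $P_\mu$ as $\mu\to0$ |
|---|---|---|---|
| $\operatorname{diag}(3,4,6)$ | $(0,0,1)$ | Ordinary | bounded |
| $\operatorname{diag}(3,4,6)$ | $(1,0,1)/\sqrt2$ | Hess, $\kappa=1/(12J_0)$ | $\sim48J_0\log(1/\mu)/(\epsilon T)$ |
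| $\operatorname{diag}(4,4,6)$ | $(0,0,1)$ | Lagrange | $\sim2\lvert h\rvert/(r\mu)$ |

## VII. Frictionless Juggling on a Nearly Level Plane

The motions of Lemma 2 may carry the hand rapidly around the object. If the duration is free, a hand that stays underneath can suffice. An *equilibrium* is a state in which both bodies are still, the hand is a horizontal plane below the object, and the center of mass is directly above the contact.

**Theorem 3.** *Let $S$ be real analytic with positive Gaussian curvature, and suppose the object is not a balanced ball. Let the hand be a plane, with spin allowed. For every $\varepsilon>0$, any two equilibria are joined, in some finite time, by a smooth frictionless rolling motion with $|Rf-mg\,e_z|<\varepsilon$ throughout.*

We use four standard facts about families of vector fields on a connected manifold [3, Chs. 5 and 8]. The first three assume that the family is bracket generating.

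- **(F1)** Forward and backward flows join any two points (Chow).
- **(F2)** From any point, some composition of forward flows has full rank with respect to its positive durations (Krener). Also, a dense reachable set is the whole manifold.
- **(F3)** Closures of reachable sets do not change if one adjoins a nonnegative combination of members, or the negative of a member whose recurrent points are dense.
- **(F4)** For any analytic family, the iterated brackets span the tangent spaces of its orbits (Nagano).

*Proof.* Assume $\varepsilon<mg$, and let $U$ be the open $\varepsilon$-ball about $F_0=mg\,e_z$. A frictionless spatial force $F\ne0$ must act at the unique point $p$ with $n(p)=R^{\sf T}F/|F|$. Thus (1) defines a vector field $X_F$, analytic in $(F,z)$. Let $M$ be the leaf containing the states with $L=0$.

*1) Brackets:* By Lemmas 2 and 3, any two points of $M$ are joined using a smooth nonvanishing $F(t)$. Such a trajectory stays in one orbit of $\{X_F:F\ne0\}$, so $M$ is a single orbit. By (F4), this family is bracket generating on $M$.

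A covector that annihilates all brackets with forces in $U$ annihilates all brackets, by analytic continuation in the forces. Hence $\{X_F:F\in U\}$ is also bracket generating.

*2) Every state can be stopped:* We pass to a quotient of $M$. For an ordinary body, keep the variables $(v,R,L)$. Otherwise $h=0$, and we keep $v$, $A=Ra$ and $K=RL\perp A$. By (1) and (4),

$$\dot A=cK\times A,\qquad \dot K=Rp\times F,$$

where $Rp$ depends only on $A$ and $F$, by symmetry. In both cases the fields descend to a bracket generating family on the quotient.

For fixed $F$, the torque comes from the potential $\max_{p\in S}(-F\cdot Rp)$. Given $F\in U$, put $F'=2F_0-F\in U$ and $\bar X=\frac12(X_F+X_{F'})$. The field $\bar X$ keeps $v$ constant. It moves the other variables as a conservative mechanical system on $SO(3)$ or on the sphere. It therefore preserves a smooth volume, and compact invariant sets exhaust the quotient. By Poincaré's theorem, its recurrent points are dense.

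By (F3) we may adjoin $\bar X$, then $-\bar X$, and then $-X_F=X_{F'}-2\bar X$. By (F1) and (F2), the quotient system is controllable. In particular, every state of $M$ can be brought to $v=L=0$.

*3) Controllability on $M$:* Write $z\to z'$ if piecewise constant forces in $U$ steer $z$ to $z'$. Let $\bar z=(x,-v,R,-L)$. By time reversal, $z\to z'$ implies $\bar z'\to\bar z$.

Stopping and then retracing the motion gives $z\to\bar z$ for every $z$. So $z\to z'$ implies $z'\to\bar z'\to\bar z\to z$. Reachability is therefore symmetric, and (F1) gives $z\to z'$ for all $z,z'\in M$.

*4) Smoothing:* Start with a full-rank composition from (F2), and append a fixed sequence of forces leading to the goal. Varying the durations gives a continuous family of controls, indexed by their end points near the goal.

Pad each control briefly with $F_0$ at both ends, and mollify. The values stay in the convex set $U$, and the end points move by a uniformly small amount. The fixed point argument of Appendix A restores the exact goal. Thus any two states of $M$ are joined by a smooth force in $U$ that equals $F_0$ near both ends.

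*5) Contact configuration:* The force history determines the contact path $p(t)$ on $S$. Any smooth history of the spin angle completes it to a rolling path. Choose this angle constant near both ends, with the required end values. Only the final contact point on the plane may now be wrong.

Step 4 provides an excursion from $z_{\rm g}$ back to itself through a state with $L\ne0$. Along it $p(t)$ is not constant, since otherwise there would be no torque. The net displacement $\Delta$ of the contact on the plane can be made nonzero, by changing the spin angle on a short interval where $\dot p\ne0$.

Adding a constant to the spin angle rotates $\Delta$, and the plane can be spun freely while the object rests. Every planar vector is a finite sum of vectors of length $|\Delta|$. Finitely many excursions and a final spin therefore correct the contact configuration. ∎

Analyticity cannot be replaced by smoothness. Suppose the object rests on the middle of a spherical cap centered at its center of mass. Then nearly vertical frictionless forces exert no torque, and the attitude never changes.

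## VIII. Conclusions and Future Work

Under (A1) and (A2), vanishing friction leaves the cost of a task bounded, or makes it grow like $\log(1/\mu)$ or $1/\mu$. The symmetry of the object and the end states decide which.

### A. Limited Hands

The lower bounds hold under any actuator or workspace limits, but the matching constructions assume there are none. We do not know whether the duration bounds of Section V-C have sharp constants.

### B. Feedback

All motions constructed here are open loop. The Hess maneuver amplifies errors in $h$ by a factor of roughly $1/\mu$. The least impulse achievable with noisy state estimates remains open.

## Appendix A: Proof of Lemma 2

Take a small closed coordinate ball $B\subset M$ about $z_{\rm g}$, and divide $[0,T]$ into $j$ equal cells.

By (A2), there is a rolling path with the prescribed $(q,\omega_{\rm rel})$ at both ends that pauses, within every cell, at the contact point of each $w_i$ in turn. Short initial and final arcs provide the end velocities. Slowing to rest at each corner makes the path smooth. The path does not depend on $\zeta$.

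During the pause for $w_i$, apply $w_i$ times a fixed smooth nonnegative bump of unit integral, scaled by the integral of $u_i^\zeta$ over the cell. At all times, add a frictionless normal force $1/j$. This gives a smooth admissible motion with $N>0$. Its impulse is the cost of $u^\zeta$ plus $T/j$. Its final object state $\Psi_j(\zeta)\in M$ is continuous in $\zeta$.

The set $\{u^\zeta:\zeta\in B\}$ is compact in $\mathcal L^1$, and hence uniformly integrable. So the time integrals of the actual and mixed body wrenches over $[0,t]$ differ by $o(1)$ as $j\to\infty$, uniformly in $t$ and $\zeta$.

When $v$ is replaced by the body momentum $mR^{\sf T}v$, the wrench enters (1) additively. All the trajectories stay in one compact set, because their impulses are bounded. Gronwall's inequality now gives $\Psi_j(\zeta)\to\zeta$ uniformly on $B$.

In coordinates centered at $z_{\rm g}$, the map $\zeta\mapsto\zeta-\Psi_j(\zeta)$ sends $B$ into itself for large $j$. By Brouwer's theorem it has a fixed point, and there $\Psi_j(\zeta)=z_{\rm g}$. Taking $B$ small and $j$ large gives the claim about impulse.

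Finally, let $\mu>0$, and let one mixed plan produce $(x(t),R(t))$. Choose smooth functions $\chi_1,\chi_2$ that vanish near $t=0$, with $(\chi_1,\dot\chi_1)(T)=(1,0)$ and $(\chi_2,\dot\chi_2)(T)=(0,1)$. Consider the trajectories

$$x+\chi_1\alpha_1+\chi_2\alpha_2,\qquad R\exp[\chi_1\alpha_3+\chi_2\alpha_4],\qquad \alpha\in\mathbb R^{12}.$$

The parameter $\alpha$ is a local coordinate for the final state. The extra wrench required is continuous in $\alpha$, as an element of $\mathcal L^1$, and vanishes at $\alpha=0$. Supplying it by Lemma 1(3) gives the required family, with $M=Z$. ∎

## Appendix B: Proof of Lemma 3

Call a continuous, piecewise smooth curve $L(t)$ *allowed* if $\dot L-L\times J^{-1}L\in W$. By Lemma 1(2), it is produced by a frictionless mixed plan that depends continuously on its torque.

We first show that allowed curves join $(R_{\rm s},L_{\rm s})$ to $(R_{\rm g},L_{\rm g})$ in any given time, with locally continuous dependence on the goal within its leaf. If $\dim W=3$, every smooth attitude curve is allowed, and the perturbation in Appendix A gives the continuous dependence.

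So let $\dim W=2$ and write $L=y+ha$. We may choose $y(t)\in W$ freely. Then $h$ solves

$$\dot h=Q(y)+(k\cdot y)h,\qquad Q(y)=(c_2-c_1)y_1y_2.$$

Set $L_*=h_*a$, where $h_*=0$ for an ordinary body and $h_*=h_{\rm s}$ otherwise. Below, $\varphi\ge0$ is a smooth bump of unit integral, supported inside the available time interval.

### A. Momentum

From $L_*$ we can reach every $\eta a$ in the leaf, continuously in $\eta$:

- For a Lagrange body, hold $L$ constant.
- For a Hess body, the choice $y=\sigma\varphi e_2$ multiplies $h$ by $e^{-\kappa\sigma}$.
- For an ordinary body, choose $y_\pm\in W$ with $\pm Q(y_\pm)>0$ and $k\cdot y_\pm\le0$. Then $y=\sigma\dot\varphi\,y_\pm$ gives
$$\eta=Q(y_\pm)\,\sigma^2\int\dot\varphi^2e^{-\sigma\varphi\,k\cdot y_\pm}\,dt.$$
Its magnitude increases strictly from $0$ to $\infty$ for $\sigma\ge0$.

Next move $y$ linearly from $0$ to its goal value. The final $h$ is an increasing affine function of $\eta$, with coefficients continuous in that goal value. This function is linear for a Hess body and is the identity for a Lagrange body. Solving for $\eta$ joins $L_*$ to $L_{\rm g}$, continuously in $L_{\rm g}$.

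The reversal $L(t)\mapsto-L(-t)$ preserves allowed curves. Applying the same construction to $-L_*$ and $-L_{\rm s}$ therefore joins $L_{\rm s}$ to $L_*$.

### B. Attitude

It now suffices to insert a loop at $L_*$ of prescribed duration $\delta$ and prescribed attitude increment $G$, locally continuous in $G$.

Put $\Omega_i=J^{-1}e_i$ for $i=1,2$. A *pulse* $(\theta,e_i)$ is the choice $y=\theta\varepsilon^{-1}\varphi(t/\varepsilon)e_i$. Since $Q(e_i)=0$, it multiplies $h$ by $e^{\theta k_i}$. Rescaling time shows that its attitude increment is smooth in $(\theta,\varepsilon)$ up to $\varepsilon=0$, where it equals $\exp[\theta\Omega_i]$.

Fix $\alpha$ so that $\Omega_1'=\exp[\alpha\Omega_2]\Omega_1$ is independent of $\Omega_1$. We use two kinds of block: the single pulse $(\theta,e_1)$, and the triple $(\alpha,e_2),(\theta,e_1),(-\alpha,e_2)$. Both return to $L_*$, because either $h_*=0$ or $k_1=0$. Their limiting increments are $\exp[\theta\Omega_1]$ and $\exp[\theta\Omega_1']$.

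These rotations generate $SO(3)$, and some product of them has rank three in its angles. By appending further factors, we can give such a product the value $G\exp[-\delta J^{-1}L_*]$. Perform the corresponding blocks, and hold $L=L_*$ for the rest of the time. For a small fixed $\varepsilon>0$, the implicit function theorem gives angles that produce every increment near $G$ exactly, with smooth dependence on the increment.

### C. Translation

Choose twelve distinct times $t_i\in(0,T/2)$ and unit vectors $\hat n_i$ such that the vectors $(\hat n_i,(T-t_i)\hat n_i)$ positively span $\mathbb R^6$. To obtain them, take the six signed coordinate vectors at each of two different times, and perturb the times. Positive spanning survives small perturbations.

On $[0,T/2]$, follow a fixed allowed curve with $R(t_i)n_*=\hat n_i$. On $[T/2,T]$, steer to the variable goal attitude and momentum.

Now add the wrench $(n_*,0)$ in narrow bumps at the times $t_i$. This does not affect the attitude. It changes $m(v(T),x(T))$ by an arbitrary nonnegative combination of twelve vectors that positively span $\mathbb R^6$. Any translation error can therefore be removed, continuously and at a cost bounded by a constant times its size. This gives the required family.

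For the uniform bound, note that the attitude problem depends on the two attitudes only through $R_{\rm s}^{-1}R_{\rm g}$. By local continuity and compactness of $SO(3)$, the pair $(R_{\rm s},L_{\rm s})$ can be brought to $(I,L_{\rm s})$ in time $T/2$ at a cost bounded independently of $R_{\rm s}$. At that time, $|x|+|v|\le C(1+|x_{\rm s}|+|v_{\rm s}|)$. Apply the preceding construction in the remaining time, with one fixed attitude curve. ∎

## References

[1] J. Z. Woodruff and K. M. Lynch, "Robotic contact juggling," arXiv:2102.10421, 2021.

[2] A. Marigo and A. Bicchi, "Rolling bodies with regular surface: Controllability theory and applications," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[3] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[4] P. Choudhury and K. M. Lynch, "Rolling manipulation with a single control," *Int. J. Robot. Res.*, vol. 21, 2002.

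[5] K. M. Lynch and M. T. Mason, "Dynamic nonprehensile manipulation: Controllability, planning, and experiments," *Int. J. Robot. Res.*, vol. 18, 1999.

[6] B. Mishra, J. T. Schwartz, and M. Sharir, "On the existence and synthesis of multifinger positive grips," *Algorithmica*, vol. 2, 1987.

[7] X. Fan et al., "Towards multi-object nonprehensile transportation via shared teleoperation: A framework based on virtual object model predictive control," arXiv:2604.06932, 2026.

[8] P. E. Crouch, "Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[9] W. Hess, "Ueber die Euler'schen Bewegungsgleichungen und über eine neue particuläre Lösung des Problems der Bewegung eines starren Körpers um einen festen Punkt," *Math. Ann.*, vol. 37, 1890.

[10] A. V. Borisov and I. S. Mamaev, "The Hess case in rigid-body dynamics," *J. Appl. Math. Mech.*, vol. 67, 2003.

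[11] M. S. Ashbaugh, C. C. Chicone, and R. H. Cushman, "The twisting tennis racket," *J. Dynam. Differential Equations*, vol. 3, 1991.

[12] F. Bullo and K. M. Lynch, "Kinematic controllability for decoupled trajectory planning in underactuated mechanical systems," *IEEE Trans. Robot. Autom.*, vol. 17, 2001.
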